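# $L^p$ Simultaneous Approximation by Analytic Neural Networks: One Threshold versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** Networks whose $n$ hidden units have small weights and share one threshold are known to approximate functions of smoothness $r$ in $s$ variables, together with their derivatives up to order $m$, at the rate $n^{-(r-m)/s}$. We prove that no analytic activation function can improve this exponent, even if the weights vary freely in a bounded set and the output coefficients are unrestricted. With two thresholds the statement is false: we construct an entire activation function that attains $n^{-(r-m)/(s-1)}$, the rate of arbitrary ridge functions. For activation functions satisfying a linear differential equation with polynomial coefficients, such as GELU, erf and arctan, we obtain the lower bound $n^{-(r-m)/s}$ for any finite set of thresholds, with no logarithmic loss and no restriction on the weights.

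**Key words:** neural network; simultaneous approximation; analytic activation function; threshold; lower bound

## 1 Introduction

A network with one hidden layer of $n$ units and activation function $\varphi$ computes

$$N(x)=\sum_{j=1}^n c_j\varphi(w_j\cdot x+\theta_j),\qquad x\in R^s, \tag{1.1}$$

with weights $w_j\in R^s$, thresholds $\theta_j\in R$ and coefficients $c_j\in R$. Density of these networks, also with derivatives, is well understood [2,3], and a single threshold suffices for it when $\varphi$ is analytic and not a polynomial [4]. The quantitative constructions of Mhaskar [5] and of Cao, Li and Xu [1] also use a single threshold. They reproduce a polynomial by means of small weights and very large coefficients. For targets of smoothness $r$, this method gives the error $O(n^{-(r-m)/s})$ in the derivatives of order at most $m$. Li, Mao and Xu [6] recently obtained this rate with weights spread over a fixed box.

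Ref.[1] asks how many hidden units a prescribed accuracy requires. An answer needs a lower bound that permits the large coefficients on which these constructions depend. The known lower bounds for general activation functions with the exponent $1/s$ assume a fixed hidden layer [6], a continuous choice of parameters [7], or bounds on the size of the parameters [8]. The univariate barrier for analytic activations in Ref.[9] also constrains the coefficients. Without such assumptions, Maiorov and Meir [10] proved the bound $(n\log n)^{-r/s}$ for $m=0$ and special functions such as the logistic function and splines; see also Ref.[11].

For an arbitrary activation function there is only Maiorov's bound $n^{-r/(s-1)}$ for ridge functions [12]. Maiorov and Pinkus [13] constructed an analytic activation function that attains it, using unboundedly large thresholds. Thus analyticity alone gives no better lower bound.

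In this paper we show that it does give one in the architecture of Refs.[1,5,6].

- With one threshold and bounded weights, **every** analytic activation function has error at least $c(n\log n)^{-(r-m)/s}$ for infinitely many $n$ (Theorem 4.1). Here the domain contains a neighbourhood of the origin, or is the simplex with non-negative weights as in Ref.[1]. For the logistic function, softplus and many others, the bound holds for all large $n$.
- With two thresholds and arbitrarily small weights, a suitable entire activation function has error $O(n^{-(r-m)/(s-1)})$ for all $n$ (Theorem 4.2). The same example shows that "infinitely many" cannot be replaced by "all" in the first result.
- If $\varphi$ satisfies a linear differential equation with polynomial coefficients, the logarithm and the restriction on the weights can both be removed (Theorem 4.3).

We do not know whether the logarithm can be removed for every analytic activation function.

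The main step, in Section 2, shows that a network with one threshold is close to a polynomial of controlled degree, however much its terms cancel. This is an estimate of the kind called Taylor domination [15], and its proof uses classical Müntz techniques [14]. Estimates that hold for arbitrary entire functions along a subsequence of degrees appear, for a different problem, in Ref.[16]. Section 3 follows the counting scheme of Ref.[10], but uses the degree of a complex variety in place of sign patterns or real covering bounds [19]. Section 4 contains the main results.

## 2 Approximation of Univariate Networks by Polynomials

In this section $\varphi$ is analytic at $\theta$. Fix $R_0>0$ such that

$$\varphi(\theta+t)=\sum_{k\ge0}a_kt^k\qquad(|t|\le 2R_0),$$

and put $b_k=|a_k|R_0^k$, so that $b_k=O(2^{-k})$. Let $J$ be the set $Z_+$ of non-negative integers, or one of its two parity classes. We study the functions

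$$g(t)=\sum_{k\in J}g_kt^k,\qquad g_k=a_k\sum_{j=1}^nc_j\omega_j^k, \tag{2.1}$$

and put $g_k=0$ for $k\notin J$. Thus $g$ is a univariate network with threshold $\theta$, or its even or odd part. For later use in $s$ variables we take the norm $\|g\|_*=\int_0^1|g(t)|t^s\,dt$.

A pair $(n,T)$ of positive integers is called *admissible* for $J$ if there is a $\beta\ge0$ such that

1. either $\beta=0$, or at least $n$ indices $k\in J\cap[1,T]$ satisfy $b_k>\beta$;
2. $\sum 1/k\le2$, where the sum runs over $k\in J$ with $k>T$ and $b_k>\beta$.

Increasing $T$ preserves admissibility.

We call $\varphi$ *regular* at $\theta$ if there is a $B$ such that, for all large $n$, at least $n$ indices $k\le n^B$ satisfy $|a_k|\ge\exp(-n^B)$. Differentiation and integration preserve regularity, with a larger $B$.

A function that is meromorphic in the plane and has a pole is regular at each real point of analyticity. Indeed, let $\varrho$ be the distance to the nearest poles. Up to an exponentially smaller error, $a_k$ is a non-zero linear recurrence sequence, of some order $q$, whose characteristic roots have modulus $1/\varrho$. Running the recurrence backwards shows that $\max_{0\le i<q}|a_{k+i}|\ge ck^{-q}\varrho^{-k}$ for large $k$. Hence the logistic function, tanh, SiLU, softplus and arctan are regular at every real $\theta$.

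**Lemma 2.1.** (i) For each $J$, the pair $(n,n^2)$ is admissible for infinitely many $n$.

(ii) If $\varphi$ is regular at $\theta$, there is an integer $B'\ge2$ such that, for every large $n$, the pair $(n,n^{B'})$ is admissible for $Z_+$ and for at least one parity class.

*Proof.* (i) Let $\nu_\beta(t)$ count the $k\in J\cap[1,t]$ with $b_k>\beta$. If $\nu_0(t)/\sqrt t$ is bounded, then the reciprocals of the indices counted by $\nu_0$ have a finite sum, and $\beta=0$ works for all large $n$.

Otherwise take $\beta>0$. Since $\nu_\beta$ is bounded, $\nu_\beta(t)/\sqrt t$ attains its maximum $\mu_\beta$ at an integer $T\ge1$. Moreover $\mu_\beta\to\infty$ as $\beta\to0$. Put $n=\nu_\beta(T)=\mu_\beta\sqrt T$. Then $n\ge\mu_\beta$, and $T\le n^2$ for small $\beta$. Finally,

$$\sum_{k\in J,\ k>T,\ b_k>\beta}\frac1k\le\int_T^\infty\frac{\nu_\beta(t)}{t^2}\,dt\le\frac{2\mu_\beta}{\sqrt T}=\frac{2n}{T}\le2 .$$

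(ii) Apply regularity with $2n+1$ in place of $n$. One parity class contains $n$ positive indices $k\le(2n+1)^B$ with $b_k>\beta:=\exp(-Cn^B)$, for a suitable constant $C$. If $B'>B$ and $n$ is large, no $k>n^{B'}$ has $b_k>\beta$, because $b_k=O(2^{-k})$. □

**Lemma 2.2.** Let $P(k)=\sum_{j=1}^nc_j\omega_j^k$, where $0\le\omega_j\le\omega$ and $\omega>0$. For integers $1\le k_1<\dots<k_n<k$,

$$|P(k)|\le3^k\max_i\ \omega^{k-k_i}|P(k_i)|.$$

*Proof.* After deleting or merging terms and adding terms with zero coefficients, we may assume that the $\omega_j$ are distinct and positive. By Descartes' rule the matrix $(\omega_j^{k_i})$ is invertible. So there are $\lambda_i$ such that $F(z)=z^k-\sum_i\lambda_iz^{k_i}$ vanishes at every $\omega_j$, and then $P(k)=\sum_i\lambda_iP(k_i)$.

Fix $i$, and apply successively the $n-1$ operators

$$F\mapsto zF'-k_lF=z^{k_l+1}(z^{-k_l}F)',\qquad l\ne i.$$

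By Rolle's theorem the resulting binomial has a zero $z_0\in(0,\omega]$. Therefore

$$|\lambda_i|=z_0^{k-k_i}\prod_{l\ne i}\frac{k-k_l}{|k_i-k_l|}\le\omega^{k-k_i}\frac{k!}{(k-n+1)!\,(i-1)!\,(n-i)!}.$$

These trinomial coefficients sum over $i$ to at most $3^k$. □

**Lemma 2.3.** There is a constant $C_0\ge2$, depending only on $s$, with the following property. Let $T\ge1$ be an integer, and let $\Lambda\subset Z_+$ satisfy $\sum_{k\in\Lambda,\,k>2T}1/k\le2$. If $h(t)=\sum_{k\in\Lambda}h_kt^k$ with $\sum|h_k|<\infty$, then

$$|h_k|\le C_0^{k+T}\|h\|_*\qquad(k\in\Lambda).$$

*Proof.* By truncation we may assume that $\Lambda$ is finite. The polynomial $H(t)=\int_0^th(y)y^s\,dy$ has its exponents in $\Lambda'=\Lambda+s+1$, and $\|H\|_{L^2[0,1]}\le\|h\|_*$. Put $\lambda=k+s+1$. The distance in $L^2[0,1]$ from $t^\lambda$ to the span of the other powers with exponents in $\Lambda'$ is [14, Section 4.2]

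$$\frac1{\sqrt{2\lambda+1}}\prod_{\mu\in\Lambda',\ \mu\ne\lambda}\frac{|\lambda-\mu|}{\lambda+\mu+1}.$$

We bound the reciprocal of the product. Let $U=2\lambda+2T$. Each reciprocal factor is at least $1$, so those with $\mu\le U$ contribute at most the product over all integers $\mu\ne\lambda$ in $[0,U]$. This is at most

$$\frac{(\lambda+U+1)!}{\lambda!\,\lambda!\,(U-\lambda)!}\le4^{\lambda+U+1}.$$

For $\mu>U$ the reciprocal factor is $1+(2\lambda+1)/(\mu-\lambda)\le\exp((4\lambda+2)/\mu)$. These $\mu$ satisfy $\sum1/\mu\le2$. Hence

$$|h_k|\le\lambda\sqrt{2\lambda+1}\ 4^{3\lambda+2T+1}e^{8\lambda+4}\|h\|_*,$$

which gives the assertion. □

**Theorem 2.1.** Put $\delta=(6C_0)^{-2}$ and $\eta=(2C_0)^{-2}$. Let $(n,T)$ be admissible for $J$. Then every $g$ of the form (2.1), with $0\le\omega_j\le\delta R_0$ and arbitrary real $c_j$, satisfies

$$\Big|g(t)-\sum_{k\le T}g_kt^k\Big|\le4^{-T}\|g\|_*\qquad(0\le t\le\eta).$$

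*Proof.* Take $\beta$ from the definition of admissibility, and put

$$\Lambda=\{0,\dots,2T\}\cup\{k\in J:b_k>\beta\},\qquad G=\max_{k\le T}|g_k|,\qquad\kappa=\frac1{2C_0}.$$

We claim that $|g_k|\le\kappa^kG$ for $k\notin\Lambda$. If $\beta=0$ or $k\notin J$, then $g_k=0$. Otherwise choose $k_1<\dots<k_n$ in $J\cap[1,T]$ with $b_{k_i}>\beta\ge b_k$. Since $k-k_i\ge k/2$, Lemma 2.2 gives

$$|g_k|\le3^k\max_i\frac{b_k}{b_{k_i}}\,\delta^{k-k_i}|g_{k_i}|\le(3\sqrt\delta)^kG=\kappa^kG.$$

It follows that $\sum_{k\notin\Lambda}|g_k|\le\kappa^{2T}G$. Applying Lemma 2.3 to $\sum_{k\in\Lambda}g_kt^k$, we obtain

$$|g_k|\le C_0^{k+T}\big(\|g\|_*+\kappa^{2T}G\big)\qquad(k\in\Lambda). \tag{2.2}$$

The maximum over $k\le T$ yields $G\le C_0^{2T}\|g\|_*+4^{-T}G$, and so $\kappa^{2T}G\le\|g\|_*$. By (2.2) and the claim, $|g_k|\le2C_0^{k+T}\|g\|_*$ for every $k$. For $k>T$ this gives $|g_k|\eta^k\le2\cdot4^{-k}\|g\|_*$, and summation finishes the proof. □

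## 3 Polynomial Moments Defined on a Cube

We first fix the notation for several variables. Let $1\le p\le\infty$ and $r=r_0+\alpha$, where $r_0\in Z_+$ and $0<\alpha\le1$. Let $m$ be an integer with $0\le m\le r_0$. The class $Lip_p(r)$ consists of the functions $f$ on $R^s$ such that

$$\|D^\gamma f\|_p\le1\quad(|\gamma|\le r_0),\qquad\|D^\gamma f(\cdot+h)-D^\gamma f\|_p\le|h|^\alpha\quad(|\gamma|=r_0,\ h\in R^s).$$

For a compact set $S$, put $\|f\|_{m,p}=\max_{|\gamma|\le m}\|D^\gamma f\|_{L^p(S)}$. For $\Theta\subset R$ and $W\subset R^s$, define

$$E_n(\Theta,W)=\sup_{f\in Lip_p(r)}\ \inf_N\|f-N\|_{m,p},$$

where $N$ runs over the networks (1.1) with $\theta_j\in\Theta$, $w_j\in W$ and arbitrary real $c_j$. Positive constants $c,C$ never depend on $n$, $f$ or $N$.

By a variety we mean an irreducible complex affine algebraic set. We use the following standard facts.

- Degree is multiplicative under Cartesian products. A finite intersection of a variety $Z$ with an affine subspace has at most $\deg Z$ points. The closure of a linear image of $Z$ is a variety of no larger dimension and no larger degree [17].
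- If $\dim Z=d$ and $z\in Z$, then the $2d$-dimensional volume of the part of $Z$ within distance $\rho$ of $z$ lies between $\pi^d\rho^{2d}/d!$ and $\deg Z\cdot\pi^d\rho^{2d}/d!$ [18].

Let $Y_{n,L}$ be the closure of the set of vectors

$$\Big(\sum_{j=1}^nc_jw_j^\gamma\Big)_{|\gamma|\le L},\qquad c_j\in\mathbb C,\ w_j\in\mathbb C^s.$$

**Lemma 3.1.** If $L\ge2s\lceil n^{1/s}\rceil$, then $Y_{n,L}$ is a variety of dimension $n(s+1)$ and degree at most $(eL^s/n)^n$.

*Proof.* The set $X=Y_{1,L}$ is the cone over the Veronese variety. It has dimension $s+1$ and degree $L^s$. The variety $Y=Y_{n,L}$ is the closure of the image of $X^n$ under the linear addition map $\sigma$.

Take $c_j=1$ and distinct points $w_j$ in a product grid with $\lceil n^{1/s}\rceil$ points on each side. By tensor product Hermite interpolation, the values and first derivatives at these points are independent functionals on the polynomials of degree at most $L$. So the parametrization has injective differential there, and $\dim Y=n(s+1)=\dim X^n$.

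Consequently, over a dense Zariski open subset of $Y$, the fibres of $\sigma|_{X^n}$ are finite and non-empty and contain no tuple with two equal entries. By symmetry each of these fibres has at least $n!$ points. A generic affine subspace $A$ of codimension $\dim Y$ meets $Y$ in $\deg Y$ points, all in this open subset. Thus $X^n\cap\sigma^{-1}(A)$ is finite, and $n!\deg Y\le\deg X^n=L^{sn}$. Now use $n!\ge(n/e)^n$. □

**Lemma 3.2.** Let $Z\subset\mathbb C^M$ be a variety. Suppose that for every $\varepsilon\in\{-1,1\}^M$ some $z(\varepsilon)\in Z$ satisfies $\sum_i|z_i(\varepsilon)-\varepsilon_i|\le M/1000$. Then

$$2^{M/10}\le6^{2\dim Z}\deg Z.$$

*Proof.* The set $I(\varepsilon)=\{i:|z_i(\varepsilon)-\varepsilon_i|\le1/10\}$ omits at most $M/100$ indices. By the entropy bound for binomial sums, there are at most $2^{0.081M}$ such sets, and a Hamming ball of radius $M/4$ has at most $2^{0.812M}$ points. We can therefore select at least $2^{M/10}$ sign vectors that have the same set $I(\varepsilon)=I$ and differ pairwise in at least $M/4$ places.

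Project their points $z(\varepsilon)$ onto the coordinates in $I$. The Euclidean distances between the projections are at least $1.8\sqrt{0.24M}>0.88\sqrt M$ and at most $2.2\sqrt M$. The balls of radius $0.44\sqrt M$ about them are disjoint, and lie in a ball of six times this radius about one of them. Comparing volumes in the closure of the projection of $Z$ proves the lemma. □

**Theorem 3.1.** Let $Q$ be a cube with sides parallel to the axes. There are constants $c_1,C_1,C_2>0$ such that, for each integer $u\ge1$, one can find polynomials $\psi_1,\dots,\psi_M$, $M=u^s$, of degree at most $C_1u$ in each variable, and a finite set $\mathcal F_u\subset Lip_p(r)$, with the following properties.

(i) Each $f\in\mathcal F_u$ is smooth, is supported in the interior of $Q$, and satisfies $\|\partial_1^mf\|_1\le u^{m-r}$.

(ii) Let $L\ge2s\lceil n^{1/s}\rceil$, and let $\mathcal G\subset L^1(Q)$ be a family whose moment vectors $(\int_QG\psi_i)_{i\le M}$ all lie in the image of $(Y_{n,L})^q$ under one linear map. If for each $f\in\mathcal F_u$ some $G\in\mathcal G$ satisfies $\|G-\partial_1^mf\|_{L^1(Q)}\le2c_1u^{m-r}$, then

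$$u^s\le C_2\,qn\log(eL^s/n).$$

*Proof.* Translation and dilation affect only the constants, so let $Q=[0,1]^s$. Take a non-zero smooth function $\zeta$ supported in the interior of $Q$. We use $i\in\{0,\dots,u-1\}^s$ as the index, and let $\mathcal F_u$ consist of the functions

$$f_\varepsilon(x)=u^{-r}\sum_i\varepsilon_i\zeta(ux-i),\qquad\varepsilon_i=\pm1.$$

The summands have disjoint supports. An increment of step $h$ of a derivative of order $r_0$ is bounded by $Cu^{-\alpha}\min(1,u|h|)\le C|h|^\alpha$. After multiplying $\zeta$ by a small constant, we therefore have $\mathcal F_u\subset Lip_p(r)$ and (i).

Put $v=\partial_1^m\zeta\ne0$, $v_i(x)=v(ux-i)$ and $V_\varepsilon=\sum_i\varepsilon_iv_i=u^{r-m}\partial_1^mf_\varepsilon$. Then $\int V_\varepsilon v_i=\varepsilon_i\|v\|_2^2/M$.

Let $\mathcal J$ be the tensor product Jackson operator of degree $C_1u$ in each variable. It is linear, and its uniform error is at most $C/(C_1u)$ times the Lipschitz constant of the function. The Lipschitz constants of the $V_\varepsilon$ are $O(u)$. Given $\tau>0$, we can thus choose an integer $C_1$ so that, on $Q$,

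$$\sum_i|\mathcal Jv_i-v_i|=\max_\varepsilon|\mathcal JV_\varepsilon-V_\varepsilon|\le\tau.$$

Set $\psi_i=Mu^{r-m}\|v\|_2^{-2}\mathcal Jv_i$. If $\|G-\partial_1^mf_\varepsilon\|_{L^1(Q)}\le2c_1u^{m-r}$, then

$$\begin{aligned}\sum_i\Big|\int_QG\psi_i-\varepsilon_i\Big|&=\frac M{\|v\|_2^2}\sum_i\Big|\int_Q(u^{r-m}G-V_\varepsilon)\mathcal Jv_i+\int_QV_\varepsilon(\mathcal Jv_i-v_i)\Big|\\&\le\frac M{\|v\|_2^2}\big(2c_1(\|v\|_\infty+\tau)+\tau\|v\|_\infty\big).\end{aligned}$$

For small $\tau$ and $c_1$ this is at most $M/1000$. By Lemma 3.1, the moment vectors in (ii) lie in a variety of dimension at most $qn(s+1)$ and degree at most $(eL^s/n)^{qn}$. Lemma 3.2 now gives (ii). □

## 4 Main Results and Their Proofs

We recall three known facts, which are used only for upper bounds.

**(A)** For compact $S$, $f\in Lip_p(r)$ and $D\ge1$, there is a polynomial $P$ of total degree at most $D$ with $\|f-P\|_{m,p}\le CD^{m-r}$. This follows from the trigonometric Jackson theorem [22] after a cut-off and a cosine substitution in each variable.

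**(B)** Let $\varphi$ be smooth near $\theta$, with $\varphi^{(k)}(\theta)\ne0$ for all $k\ge0$. Every polynomial of degree at most $D$ is a limit in $\|\cdot\|_{m,\infty}$, as $h\downarrow0$, of networks with threshold $\theta$ and weights $h\gamma$, $\gamma\in Z_+^s$, $|\gamma|\le D$. These have at most $(D+1)^s$ units. To see this, replace the derivative in $D_w^\gamma\varphi(w\cdot x+\theta)|_{w=0}=\varphi^{(|\gamma|)}(\theta)x^\gamma$ by a forward difference [5].

**(C)** There are at most $(D+1)^{s-1}$ unit vectors $\xi_l$ such that every polynomial $P$ of degree at most $D$ can be written as $\sum_lH_l(\xi_l\cdot x)$. The $H_l$ are univariate polynomials of degree at most $D$, depending linearly on $P$ [20].

Our main result is the following. Its upper bound is known and is included for comparison.

**Theorem 4.1.** Let $\varphi\in C^m(R)$ be analytic at $\theta$, and let $S\subset R^s$ be compact. Suppose that either

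(a) the origin is an interior point of $S$, and $W$ is a ball about the origin; or

(b) $S$ contains the standard simplex, and $W$ is the non-negative part of such a ball.

Then there is a $c>0$ such that

$$E_n(\{\theta\},W)\ge c\,(n\log n)^{-(r-m)/s}$$

for infinitely many $n$, and for all large $n$ if $\varphi$ is regular at $\theta$. If $\varphi^{(k)}(\theta)\ne0$ for all $k\ge0$, then $E_n(\{\theta\},W)\le Cn^{-(r-m)/s}$ for all $n$.

*Proof.* The upper bound follows from (A) and (B). For the lower bound, apply Section 2 to $\varphi^{(m)}$. Let $J$ be a parity class in case (a), and $J=Z_+$ in case (b). By Lemma 2.1, it suffices to treat large $n$ for which $(n,L)$ is admissible for $J$, where $L=n^B$ and $B\ge2$ is a fixed integer.

Choose $Q_0=[0,\rho]^s\subset S$ so small that $|w\cdot x|\le\delta R_0$ for $w\in W$ and $x\in Q_0$. In case (a), require also $-Q_0\subset S$. Put $Q=\eta Q_0$.

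For a network $N$ with threshold $\theta$ and weights in $W$, write

$$F(x)=\partial_1^mN(x)=\sum_{j=1}^nc_j'\varphi^{(m)}(w_j\cdot x+\theta).$$

In case (a) let $\tilde F(x)=F(x)\pm F(-x)$, with the plus sign when $J$ is the even class. In case (b) let $\tilde F=F$. Let $P_N$ be the Taylor polynomial of $\tilde F$ of degree $L$ at the origin. It is a fixed linear function of the vector $(\sum_jc_j'w_j^\gamma)_{|\gamma|\le L}\in Y_{n,L}$.

For $x\in Q_0$, the function $t\mapsto\tilde F(tx)$ has the form (2.1) with $\omega_j=|w_j\cdot x|$. In case (a), the factor $2$ and the signs are absorbed into the coefficients. Theorem 2.1 gives

$$|\tilde F(\eta x)-P_N(\eta x)|\le4^{-L}\int_0^1|\tilde F(tx)|\,t^s\,dt.$$

Integrating over $x\in Q_0$, we obtain

$$\|\tilde F-P_N\|_{L^1(Q)}\le4^{-L}\|\tilde F\|_{L^1(Q_0)}. \tag{4.1}$$

Take $c_1$ and $\mathcal F_u$ from Theorem 3.1 for the cube $Q$. Suppose that every $f\in\mathcal F_u$ admits a network with

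$$\|\partial_1^m(f-N)\|_{L^1(S)}\le c_1u^{m-r}. \tag{4.2}$$

Since $f$ vanishes on $-Q_0$, in both cases $\|\tilde F-\partial_1^mf\|_{L^1(Q_0)}\le c_1u^{m-r}$. Hence $\|\tilde F\|_{L^1(Q_0)}\le(1+c_1)u^{m-r}$. For large $n$, (4.1) then gives

$$\|P_N-\partial_1^mf\|_{L^1(Q)}\le2c_1u^{m-r}.$$

Theorem 3.1(ii), applied with $q=1$ to the family of the $P_N$, yields $u^s\le C_3n\log n$ for a constant $C_3$. So for $u=\lfloor(C_3n\log n)^{1/s}\rfloor+1$, some $f\in\mathcal F_u$ violates (4.2) for every $N$. Hölder's inequality transfers this bound from $L^1(S)$ to $L^p(S)$. □

*Remark.* Ref.[1] states that $O(k^2)$ units give the error $O(k^{-\alpha/2})$ in every dimension. That count omits the sum over directions in the network constructed there. Case (b) shows that, for $s\ge5$, no network of that form with an analytic activation function achieves it.

We next show that a second threshold changes the exponent. The idea of storing many profiles in one activation function comes from Ref.[13]. Here they are stored in polynomial blocks of alternating parity, so that a block can be used without paying for the cancellation of its immediate predecessor.

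**Theorem 4.2.** There is an entire function $\varphi$, real on $R$ and with $\varphi^{(k)}(1)\ne0$ for all $k\ge0$, with the following property. For all $s\ge2$, all $r,m,p$ as above, every compact $S\subset R^s$ and every ball $W$ about the origin,

$$E_n(\{1,-1\},W)\le Cn^{-(r-m)/(s-1)}\quad\text{for all }n,$$

$$E_n(\{1\},W)\le Cn^{-(r-m)/(s-1)}\quad\text{for infinitely many }n.$$

*Proof.* We construct $\varphi=\sum_{i\ge1}\pi_i$, where $\pi_i$ is a real polynomial with $\pi_i(-t)=(-1)^i\pi_i(t)$. Put $K_{-1}=1$ and $K_0=2$. The degrees $K_i=\deg\pi_i$ will satisfy $K_i>K_{i-1}$, so that $K_{i-2}\ge i$.

*Step 1: the blocks.* Suppose that $\pi_1,\dots,\pi_{i-1}$ have been chosen, and put $d_i=K_{i-1}^2$. Choose $\Gamma_i\ge1$ such that, in (C) with $s\le i$ and $D\le d_i$, the absolute values of all coefficients of all $H_l$ sum to at most $\Gamma_i$ times the $L^1$ norm of $P$ on the unit ball. Put $\epsilon_i=d_i^{-i}/\Gamma_i\le1/4$, and let

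$$\mathcal H_i=\Big\{\sum_{k=i+1}^{d_i}h_kt^k:\ |h_k|\le1\Big\}.$$

We shall find $\pi_i$ and finitely many pairs $(A,\omega)$, with $0<\omega\le\epsilon_i$, such that

$$\max_{H\in\mathcal H_i}\ \min_{(A,\omega)}\|H-A\pi_i(1+\omega\,\cdot)\|_{C^i[-1,1]}<\epsilon_i/2. \tag{4.3}$$

Each $H\in\mathcal H_i$ is $O(t^{i+1})$ at $0$, so cutting it off near $0$ changes it arbitrarily little in $C^i[-1,1]$. By compactness, there are $\mu\in(0,1)$ and finitely many smooth functions $U_j$, supported in $\{\mu\le|t|\le2\}$, that form an $\epsilon_i/8$-net for $\mathcal H_i$ in $C^i[-1,1]$. Put $\omega_j=\epsilon_i(\mu/2)^{j-1}$ and

$$\chi(t)=\sum_jA_j^{-1}U_j(t/\omega_j).$$

For $|t|\le1$ we have

$$A_j\chi(\omega_jt)=U_j(t)+\sum_{l>j}\frac{A_j}{A_l}U_l(\omega_jt/\omega_l).$$

Let the positive numbers $A_j$ increase so fast that the last sum has $C^i$ norm below $\epsilon_i/8$ for each $j$.

The function $\chi$ is supported in $[-1/2,1/2]$. Hence $\chi(t-1)+(-1)^i\chi(-t-1)$ has the required parity and equals $\chi(t-1)$ for $t\ge0$. Any polynomial of this parity that is sufficiently close to it in $C^i[-2,2]$ satisfies (4.3).

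Multiplying this polynomial by a small constant, and dividing the $A_j$ by the same constant, preserves (4.3). We can therefore require:

- $|\pi_i(z)|<2^{-i}$ for complex $|z|\le i$;
- $\|A\pi_i(1+\omega\,\cdot)\|_{C^l[-1,1]}<2^{-i}\epsilon_l$ for every pair $(A,\omega)$ of every earlier stage $l$;
- $|\pi_i^{(k)}(1)|<2^{-i}|(\pi_1+\dots+\pi_{i-1})^{(k)}(1)|$ for $k\le K_{i-1}$, if $i\ge2$.

Finally, choose an integer $K_i$ of the same parity as $i$, larger than $K_{i-1}$ and the degree obtained so far, and add a small non-zero multiple of $t^{K_i}$. All the strict inequalities persist. By avoiding finitely many multiples we ensure that $(\pi_1+\dots+\pi_i)^{(k)}(1)\ne0$ for $k\le K_i$, as the next stage requires.

The first condition makes $\varphi$ entire. The third gives $\varphi^{(k)}(1)\ne0$ for all $k$, since $\prod(1-2^{-i})>0$. Consider the two tails

$$\Psi_i=\pi_i+\pi_{i+2}+\pi_{i+4}+\cdots,\qquad\Psi_i^*=\pi_i+\pi_{i+1}+\pi_{i+2}+\cdots.$$

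By the second condition, (4.3) holds for either tail in place of $\pi_i$, with $\epsilon_i$ in place of $\epsilon_i/2$. Moreover,

$$\Psi_i(t)=\tfrac12\big(\varphi(t)+(-1)^i\varphi(-t)\big)-\text{(a polynomial of degree}\le K_{i-2}), \tag{4.4}$$

$$\Psi_i^*(t)=\varphi(t)-\text{(a polynomial of degree}\le K_{i-1}). \tag{4.5}$$

*Step 2: the networks.* After a dilation we may assume that $S$ is contained in the unit ball. Let $D$ be large, and choose $i$ with $d_{i-1}<D\le d_i$. Then $i\ge\max(s,r)$, and $\epsilon_i$ is smaller than the radius of $W$.

Given $f\in Lip_p(r)$, take $P$ from (A) on the unit ball. Its $L^1$ norm there is at most $C$. Decompose $P$ by (C). In each $H_l$, replace the part consisting of powers above $i$ by its approximation by a multiple of $\Psi_i(1+\omega t)$. The total error in $\|\cdot\|_{m,\infty}$ is at most $C\Gamma_i\epsilon_i\le CD^{-r}$.

By (4.4), the resulting function is the sum of two parts. One is a network with at most $2(D+1)^{s-1}$ units, thresholds $\pm1$ and weights in $W$. The other is a polynomial of degree at most $K_{i-2}<\sqrt D$. By (B), this polynomial can be approximated arbitrarily well by

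$$(\sqrt D+1)^s\le2^sD^{s-1}$$

further units with threshold $1$ and weights in $W$. Thus $CD^{s-1}$ units give the error $CD^{m-r}$ for every large $D$. This proves the first estimate, since the zero network covers small $n$.

For the second, take $D=d_i$ and use $\Psi_i^*$. By (4.5) only the threshold $1$ occurs, and the remaining polynomial has degree at most $K_{i-1}=\sqrt D$. The same count applies. □

For $m=0$, $p=2$ and integer $r$, no activation function can improve the first estimate of Theorem 4.2 on a ball, whatever its thresholds [12]. Two thresholds therefore already permit the best order possible for one hidden layer, whereas one threshold never does.

Our last result gives exact orders for a class that includes GELU, erf, arctan, the Gaussian and the sine.

**Theorem 4.3.** Let $\varphi\in C^\infty(R)$ satisfy a non-trivial homogeneous linear differential equation with polynomial coefficients. Let $\Theta$ be finite and non-empty, and let the compact set $S$ have interior points. Then

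$$E_n(\Theta,R^s)\ge cn^{-(r-m)/s}\qquad(n\ge1).$$

If some $\theta\in\Theta$ has $\varphi^{(k)}(\theta)\ne0$ for all $k\ge0$, then $E_n(\Theta,R^s)\asymp n^{-(r-m)/s}$.

*Proof.* The upper bound again follows from (A) and (B). The derivatives of $\varphi$ span a finite-dimensional space over the rational functions, so $\phi=\varphi^{(m)}$ also satisfies an equation $\sum_{i\le\ell}p_i\phi^{(i)}=0$ with polynomials $p_i$, not all zero. We use the familiar recurrence for the moments of such a function; compare Ref.[21].

Put $d=\max_{p_i\ne0}(\deg p_i-i)$. The polynomial $\sum_i(-1)^i(p_i(y)y^k)^{(i)}$ has degree exactly $k+d$ for large $k$. Indeed, the contributions to its coefficient of $y^{k+d}$ are polynomials in $k$ of distinct degrees.

Let $I_j(t)=\int_0^ty^j\phi(y)\,dy$. Multiply the differential equation by $y^{j-d}$ and integrate by parts. For $j$ larger than some $j_0$, this expresses $I_j$ as a linear combination of $1$, of $I_0,\dots,I_{j-1}$, and of functions $t^l\phi^{(i)}(t)$ with $l\le j+C$ and $i<\ell$. Let $F_\nu$ run over the finite list $1,\phi,\dots,\phi^{(\ell-1)},I_0,\dots,I_{j_0}$. By induction and the binomial theorem, the $k$-fold primitive of $\phi$ has the form

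$$\Phi_k(t)=\int_0^t\frac{(t-y)^{k-1}}{(k-1)!}\phi(y)\,dy=\sum_\nu P_{k,\nu}(t)F_\nu(t),\qquad\deg P_{k,\nu}\le k+C. \tag{4.6}$$

Fix a cube $Q\subset S$ and an integer $u\ge n^{1/s}$. Take the $\psi_i$ from Theorem 3.1, and put $D=C_1u$ and $\mathbf 1=(1,\dots,1)$. If no coordinate of $w$ vanishes, repeated integration by parts in each variable gives

$$\int_Q\psi_i(x)\phi(w\cdot x+\theta)\,dx=\sum_z\sum_{\gamma\in\{0,\dots,D\}^s}\pm\,\partial^\gamma\psi_i(z)\,w^{-\gamma-\mathbf 1}\,\Phi_{|\gamma|+s}(w\cdot z+\theta),$$

where $z$ runs over the vertices of $Q$ and the signs depend only on $z$ and $\gamma$. By (4.6), this equals

$$\sum_{z,\nu}\frac{F_\nu(w\cdot z+\theta)}{w^{(D+1)\mathbf 1}}\,A_{i,z,\nu,\theta}(w),$$

where the $A_{i,z,\nu,\theta}$ are polynomials of degree at most $L=C_4u$. We take $C_4\ge2s$ to be an integer, so that $L\ge2s\lceil n^{1/s}\rceil$.

The fraction does not depend on $i$, so it can be absorbed into the coefficient of the unit. For each triple $(z,\nu,\theta)$, the sum over the units with threshold $\theta$ is then a fixed linear image of a point of $Y_{n,L}$. Hence, if no weight has a zero coordinate, the moment vector of $\partial_1^mN$ lies in one linear image of $(Y_{n,L})^q$. The number $q$ of triples is independent of $n$ and $u$.

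Suppose that every $f\in\mathcal F_u$ admits a network satisfying (4.2). After a small perturbation no weight has a zero coordinate, and the error is at most $2c_1u^{m-r}$. Theorem 3.1(ii) gives

$$\frac{u^s}n\le C_2q\log\Big(eC_4^s\,\frac{u^s}n\Big).$$

This forces $u^s\le Kn$ for a constant $K\ge1$. Taking $u=\lfloor(Kn)^{1/s}\rfloor+1$ and applying Hölder's inequality proves the lower bound. □
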